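# Paying for Optimism at Every Step: Horizon Lower Bounds for Local CVaR Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic estimates of conditional value at risk (CVaR) can be computed by following each distributional Bellman backup with a *local* operator, which sees only the backed-up distribution and a visit count. We ask how tight such estimates can be. We study policy evaluation in episodic tabular MDPs with horizon $H$, at least $n$ samples per state–action pair, a fixed risk level in $(0,1)$, and a required probability of optimism $\rho\in(1/2,1)$.

Without discounting, and for $n$ above a constant, every deterministic, continuous and consistent operator on probability distributions overshoots by $\Omega(\min\{1,H/\sqrt n\})$ on some MDP. A discounted version also holds. The CDF shift of Keramati et al. is therefore optimal in this class up to a logarithm, although a nonlocal estimator avoids the factor $H$.

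For randomized operators, the confidence level becomes an exponent. Without discounting, continuous operators on a finite grid that make changes of order $n^{-1/2}$ must overshoot by $\Omega(H^\rho/\sqrt n)$ as $n\to\infty$. An unclipped CDF shift by a skewed stable random variable, which uses signed estimates, attains this rate up to logarithms.

## Introduction

An optimistic estimate guides exploration well only if it is also close to the truth. This matters for risk-averse decisions. A long treatment may carry a small hazard at every stage. An estimator that explains each hazard away as sampling noise will report that the whole treatment is safe.

Keramati et al. (2020) proposed a simple way to make return distributions optimistic. After each Bellman backup, they lower the cumulative distribution function (CDF) by $c/\sqrt{n(s,a)}$, as suggested by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. They prove that this operator is a non-expansion and that a logarithmic $c$ gives optimistic CVaR estimates. They do not bound the overshoot, which we call the *slack*.

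Their design needs only a distribution and a count, so it fits into an existing distributional agent. The particular shift is just one choice within that design. One could use a sharper confidence band, a bonus based on the spread of the distribution, or random noise. We prove lower bounds against the design itself.

The table summarizes the results for undiscounted problems, fixed risk level, fixed $\rho$ and large $n$. The local rows refer to continuous operators on a finite grid that make changes of order $n^{-1/2}$, with signed estimates allowed. Logarithms in the number of pairs are suppressed.

| Estimator | Optimistic with probability $\rho$ at | $\sqrt n\times$ slack |
|---|---|---|
| One final shift (nonlocal) | all pairs at once | $\tilde O(1)$ |
| Best deterministic local | each pair, or all at once | $\tilde\Theta(H)$ |
| Best randomized local | all pairs at once | $\tilde\Theta(H)$ |
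| Best randomized local | each pair | $\tilde\Theta(H^\rho)$ |

By the last row, being optimistic three times out of four costs $H^{3/4}$, and nine times out of ten costs $H^{9/10}$. The lower bound comes from the fluctuation theory of random walks. The matching operator lies between Gaussian noise and a deterministic bonus. A similar power law holds in the number of states.

## Background and Notation

We evaluate a fixed stationary policy in an **episodic MDP** with at most $S$ state–action pairs, indexed by $i$. The pairs can be ordered so that all transitions move forward, and a trajectory ends after at most $H$ pairs. Rewards are nonnegative and independent of the next state. The discount is $\gamma\in(0,1]$, and the return from each pair lies in $[0,1]$. We write $F_i$ for its CDF and identify distributions with their CDFs. Throughout,
$$H\ge3,\qquad S\ge2H,\qquad \alpha\in(0,1),\qquad \rho\in(1/2,1),\qquad H_\gamma=\min\{H,1/(1-\gamma)\}.$$

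Let $\mathcal Z$ be the probability laws on $[0,1]$, and let $\mathcal Z_\pm$ be the finite signed measures on $[0,1]$ of total mass one. Norms are those of CDFs on $[0,1)$, so $\|\cdot\|_2$ gives the Cramér distance. For $F\in\mathcal Z_\pm$, define
$$\operatorname{CVaR}_\alpha(F)=\max_{\nu\in[0,1]}\int_0^\nu\Big(1-\frac{F(x)}{\alpha}\Big)dx. \tag{1}$$
For a probability law, this is the mean of its lowest $\alpha$-fraction. It is $(1/\alpha)$-Lipschitz in $\|\cdot\|_1$.

**Distributional backups.** Pair $i$ has $n_i\ge1$ independent samples, with counts fixed in advance. The empirical MDP uses the empirical reward and transition distributions. Its Bellman operator $\hat{\mathcal T}$ returns the law of $\min\{1,R+\gamma Z'\}$, where $Z'$ follows the estimate at the next pair and is zero after termination. We extend it linearly to signed estimates. Let $\hat F_i$ be the return CDF in the empirical MDP.

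## Local Optimism Operators

A **local operator** is a sequence $O=(O_n)_{n\ge1}$ of possibly random maps from $\mathcal Z$ to itself, or from $\mathcal Z_\pm$ to itself, with two properties.

- *Continuity.* Every realization of $O_n$ is continuous in the Cramér distance.
- *Consistency.* For every $\epsilon>0$, $\sup_F\Pr(\|O_nF-F\|_2>\epsilon)\to0$ as $n\to\infty$.

The operator may depend on $H,S,\gamma,\alpha$ and $\rho$. Each pair uses its own copy, drawn independently of everything else. The estimates are the fixed point
$$\tilde F_i=O^{(i)}_{n_i}\big((\hat{\mathcal T}\tilde F)_i\big),$$
which one backward sweep computes. The **DKW shift** of Keramati et al. is the deterministic operator
$$O_nF=(F-c/\sqrt n)^+\quad\text{on }[0,1).$$

Write $\operatorname{err}_i=\operatorname{CVaR}_\alpha(\tilde F_i)-\operatorname{CVaR}_\alpha(F_i)$. We call $O$ **$\rho$-optimistic** if $\Pr(\operatorname{err}_i\ge0)\ge\rho$ for every MDP, policy, choice of counts and pair $i$. It is **simultaneously** $\rho$-optimistic if the event $\{\operatorname{err}_i\ge0\text{ for all }i\}$ always has probability at least $\rho$. Keramati et al. prove a guarantee of the second kind. Finally,
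$$\operatorname{Slack}_n(O)=\sup\mathbb E[\operatorname{err}_i^+],$$
where the supremum is over MDPs, policies, pairs, and counts that are all at least $n$.

## Theoretical Analysis

We start with two baselines that follow from standard arguments. All proofs are in the appendix.

**Proposition 1.** *Let $c_0=\sqrt{\ln(3S/(1-\rho))}$.*

*(a) With $n=\min_i n_i$, the estimates $(\hat F_i-c_0/\sqrt n)^+$ are all optimistic with probability at least $\rho$. Their expected overshoot is at most $(c_0+\frac12)/(\alpha\sqrt n)$.*

*(b) The DKW shift with $c=c_0$ is simultaneously $\rho$-optimistic, and its slack is at most $(c_0H_\gamma+\frac12)/(\alpha\sqrt n)$.*

So the data do not force the factor $H_\gamma$. Our first theorem shows that locality does.

**Theorem 1.** *There are constants $c_\rho,C_\rho>0$, depending only on $\rho$, with the following property. Let $\gamma\ge1/2$, and let $O$ be a deterministic, $\rho$-optimistic local operator on $\mathcal Z$. If $n\alpha(1-\alpha)\ge C_\rho$, then*
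$$\operatorname{Slack}_n(O)\ \ge\ c_\rho\min\Big\{1-\alpha,\ H_\gamma\sqrt{\frac{1-\alpha}{\alpha n}}\Big\}.$$

The theorem assumes no monotonicity and no Lipschitz bound, and it requires optimism at only one risk level. For fixed $\alpha$ and $\rho$, a small slack $\epsilon$ needs order $H_\gamma^2/\epsilon^2$ samples per pair. Proposition 1(a) needs only $\tilde O(1/\epsilon^2)$.

The proof follows the treatment example. An optimistic operator must forgive some input that looks like an unlucky sample. We build an MDP in which that input is caused by a real hazard, and repeat this at every stage.

A randomized operator can sometimes be pessimistic, so its corrections can cancel. The next theorem limits this cancellation. Call a local operator **categorical** if there is a finite grid $\mathcal C\subset[0,1]$, containing $0$ and $1$, such that every $O_n$ preserves the estimates supported on $\mathcal C$ and
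$$\lim_{K\to\infty}\ \sup_n\ \sup_{F\text{ on }\mathcal C}\Pr\big(\sqrt n\,\|O_nF-F\|_2>K\big)=0. \tag{2}$$
The grid and the rate in (2) may depend arbitrarily on $H$ and $S$. The DKW shift is categorical.

**Theorem 2.** *Let $\gamma=1$. Every $\rho$-optimistic categorical operator, on $\mathcal Z$ or $\mathcal Z_\pm$, satisfies*
$$\liminf_{n\to\infty}\sqrt n\,\operatorname{Slack}_n(O)\ \ge\ \frac{2\rho-1}{40\sqrt\alpha}\,H^\rho .$$
*If it is also deterministic or simultaneously $\rho$-optimistic, then $H^\rho$ can be replaced by $H$.*

The difficulty is that an operator can record its earlier corrections in the distribution it passes on. We hide this record by randomizing the MDP between applications. The corrections then form a random walk that is nonnegative with probability at least $\rho$ at each time. Such a walk returns to its running maximum at least $m^\rho$ times in $m$ steps, on average, and this forces it to grow.

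There is also a cost in the number of states, which affects a wider class of methods. A **$(t,\theta)$-fan** has a root that pays $1-\gamma$. With probability $\theta$, the root moves to one of $t$ leaves, chosen uniformly, each of which pays a final Bernoulli reward. Otherwise it moves to a state that pays a final reward of $1$. Only the leaf means are unknown, and each leaf has $n$ samples.

**Theorem 3.** *Suppose each leaf's estimate in $\mathcal Z_\pm$ is computed from its own samples and independent noise, by one common rule, and known states are backed up exactly. Suppose the root estimate is optimistic with probability at least $\rho$ on all fans with at most $m$ leaves. Then on the $(m,\alpha)$-fan with all means $1/2$,*
$$\mathbb E[\operatorname{err}_{\rm root}^+]\ \ge\ \frac{\gamma}{48}\cdot\frac{m^{\rho-1/2}}{\sqrt{mn}}.$$

On $(m,\alpha)$-fans, Hoeffding's inequality for the pooled samples gives overshoot $O(1/\sqrt{mn})$. Thus a polynomial cost in the number of states remains even when the shift parameter is logarithmic. Theorem 3 needs no grid and holds for every $n$. It covers all local operators when $S\ge m+2$, as well as Bernstein bonuses and per-pair confidence sets.

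## Algorithm

To match these bounds, we need noise whose positively weighted sums all have the same probability of being positive. Stable laws have this property.

For $\mu\in(1,2)$, let $\xi$ be the centered stable variable with $\mathbb Ee^{u\xi}=e^{u^\mu}$ for $u\ge0$. Its lower tail is heavy and its upper tail is light. For independent copies $\xi_i$ and weights $a_i\ge0$,
$$\sum_i a_i\xi_i\overset{D}{=}\|a\|_\mu\,\xi,\qquad \Pr(\xi>0)=1/\mu \tag{3}$$
(Bertoin 1996, Chapter VIII). The same number $1/\mu$ is both the growth exponent of a sum and its probability of being positive.

**Algorithm 1: Stable shift**

1. Set $\eta=\dfrac{1-\rho}{3\ln(eS)}$, $\ \dfrac1\mu=\rho+2\eta$, $\ L=\ln\dfrac{2S^4}{\eta}$ and $c=\dfrac{4\sqrt L}{\eta}$.
2. Draw an independent copy $\xi_i$ for each pair.
3. In backward order, set $\tilde F_i=(\hat{\mathcal T}\tilde F)_i-c\,\xi_i/\sqrt{n_i}$ on $[0,1)$.
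4. Report $\operatorname{CVaR}_\alpha(\tilde F_i)$, computed by (1).

This differs from the DKW shift in two ways. The shift is random, and it is not clipped, so the estimates lie in $\mathcal Z_\pm$. It is a categorical operator and an isometry in the Cramér distance.

**Theorem 4.** *For every $\gamma\in(0,1]$, the stable shift is $\rho$-optimistic. If all counts are at least $n$, then at every pair*
$$\mathbb E|\operatorname{err}_i|\le\frac{4c\,H_\gamma^{\rho}}{\alpha\sqrt n}.$$
*On any $(m,\alpha)$-fan with $m+2\le S$, we have $\mathbb E|\operatorname{err}_{\rm root}|\le4c\,m^{\rho-1/2}/\sqrt{mn}$.*

For fixed $\rho$, we have $c=O(\ln^{3/2}S)$, so the exponents in Theorems 2 and 3 are exact. Signed estimates alone do not give this gain, since the linear bound in Theorem 2 includes deterministic signed operators.

## Related Work

CDF bands give confidence bounds on the CVaR of independent samples (Thomas and Learned-Miller 2019), and Keramati et al. (2020) placed them inside the Bellman recursion. Later work established near-minimax CVaR regret through state augmentation (Wang, Kallus and Sun 2023; Chen 2026) and near-minimax distributional evaluation (Rowland et al. 2024). The minimax lower bounds in these settings apply to all algorithms, so they cannot detect a cost caused by locality. The coupling in Proposition 1 is a familiar way to assemble trajectories from stored samples; see Wang et al. (2020).

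The closest precursor is Osband and Van Roy (2017). They use chain and fan examples to argue that per-state optimism adds up uncertainties too quickly, and we borrow these two shapes. Their comparison concerns bonuses and rectangular confidence sets versus posterior sampling. Our bounds allow nonlinear and randomized operators, and they identify the optimal exponent at each confidence level. We are not aware of an earlier result of this form.

Gaussian perturbations give optimism with a constant probability (Russo 2019), which ensembles can amplify (Ishfaq et al. 2021). O'Donoghue et al. (2018) propagate uncertainty through a separate Bellman equation. Ensembles and separate uncertainty estimates carry more than one distribution per pair, so they are not local in our sense.

Signed estimates appear in Bellemare et al. (2019). Using stable variables to aggregate an $\ell_\mu$ norm is an idea from sketching (Indyk 2006), where maximally skewed versions have also been used (Li 2009). Our random walk inequality is a short consequence of the classical Sparre Andersen–Spitzer identity.

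## Conclusion

For fixed risk and confidence levels, no deterministic local operator on probability laws improves on the slack of the DKW shift by more than a logarithm when $\gamma\ge1/2$. Among categorical operators without discounting, randomization helps only if optimism is required one pair at a time. The optimal horizon exponent then equals the confidence level.

These results concern evaluation and make no claim about regret. The upper bounds are proved only for episodic MDPs, and they do not match the horizon lower bounds in $\alpha$. We leave open whether Theorem 2 holds without a grid, and whether its rate can be attained without signed estimates.

## Appendix

### Theoretical Analysis

For $F\in\mathcal Z_\pm$, put
$$d(F)=\int_0^1F=1-\operatorname{mean}(F),\qquad k(F)=1-\operatorname{CVaR}_\alpha(F).$$
Taking $\nu=1$ in (1) gives
$$k(F)\le d(F)/\alpha,\quad\text{with equality if }F\le\alpha\text{ on }[0,1). \tag{4}$$

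The hard instances have one action per state. An *exit with law $G$* pays a reward drawn from $G$ and terminates. Every other state pays $1-\gamma$. Its backup therefore mixes the successors' laws and applies the map $\Gamma$ induced by $z\mapsto1-\gamma+\gamma z$. This map multiplies $d$ by $\gamma$ and preserves the mass of $[0,1)$.

A *known* state uses the true backup and no optimism operator. Lemma 2 shows that known states may be used in lower bounds. All states in the constructions below are known unless they are given count $n$.

**Proof of Proposition 1.** Independently permute the reward samples and the successor samples at every pair. Build $n$ trajectories, with trajectory $j$ using the $j$th entries and fresh policy randomness. No trajectory visits a pair twice. Hence the trajectories are independent draws from the true MDP. Given the data, each is a draw from the empirical MDP.

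It follows that $\hat F_i=\mathbb E[G\mid\text{data}]$, where $G$ is the empirical CDF of $n$ independent draws from $F_i$. The DKW inequality states that $\Pr(\|G-F_i\|_\infty>u)\le2e^{-2nu^2}$ (Massart 1990). Integrating gives $\mathbb Ee^{n\|G-F_i\|_\infty^2}\le3$. Also $\operatorname{Var}G(x)\le1/(4n)$. Jensen's and Markov's inequalities now yield
$$\Pr(\|\hat F_i-F_i\|_\infty>u)\le3e^{-nu^2},\qquad \mathbb E\|\hat F_i-F_i\|_1\le\frac1{2\sqrt n}. \tag{5}$$
A union bound and the Lipschitz property of CVaR prove (a).

For (b), complete each of the $n_i$ permuted samples at pair $i$ with a fresh true rollout. The same argument shows that, with probability at least $\rho$,
$$(\hat{\mathcal T}F)_i-c_0/\sqrt{n_i}\le F_i\quad\text{for all }i.$$
Monotonicity of the backup and backward induction give $\tilde F_i\le F_i$. Each shift moves its input by at most $c_0/\sqrt n$ in $\|\cdot\|_1$, and backups contract this distance by $\gamma$. Thus $\|\tilde F_i-\hat F_i\|_1\le c_0H_\gamma/\sqrt n$, and (5) finishes the proof. ∎

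**Proof of Theorem 1.** Let $\Phi$ be the standard normal CDF. Since $\rho>1/2$, we can fix $0<a<b$ with $\Phi(b)-\Phi(a)>1-\rho$. Put $\tau=\sqrt{\alpha/((1-\alpha)n)}$.

*Step 1: an input that the operator forgives.* Write any $G\in\mathcal Z$ as $\alpha B+(1-\alpha)A$, where $B$ is the law of its lowest $\alpha$-fraction. Then $d(B)=k(G)$. We claim that some $\lambda\in[a\tau,b\tau]\cap[0,1]$ satisfies
$$d\Big(O_n\Gamma^2\big((1-\lambda)G+\lambda B\big)\Big)\le\gamma^2d(G). \tag{6}$$

Let a state $x$ with count $n$ move to an exit with law $\Gamma B$ with probability $\alpha$, and otherwise to an exit with law $\Gamma A$. Its true law is $\Gamma^2G$. If $\hat p$ is the observed frequency of the first exit, its operator receives $\Gamma^2((1-\lambda)G+\lambda B)$, where $\lambda=(\hat p-\alpha)/(1-\alpha)$.

Add a root that moves to $x$ with probability $\alpha$ and otherwise to an exit with law $\delta_1$. The true and estimated root CDFs are both at most $\alpha$ on $[0,1)$. By (4), optimism at the root is equivalent to (6). So (6) holds with probability at least $\rho$.

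The variable $\lambda/\tau$ is a standardized binomial. For large enough $C_\rho$, the Berry–Esseen theorem gives $\Pr(\lambda/\tau\in[a,b])>1-\rho$. The two events intersect, which proves the claim.

*Step 2: a chain of such inputs.* Take $C_\rho\ge4b^2$, so that
$$m=\Big\lfloor\min\Big\{\frac{H-1}2,\ \frac1{1-\gamma},\ \frac{\alpha}{2b\tau}\Big\}\Big\rfloor\ge1.$$
Let $x_0$ be an exit with law $\frac\alpha2\delta_0+(1-\frac\alpha2)\delta_1$. Suppose $x_t$ has been built, with true law $G_t$ and estimate $\tilde G_t$. Apply Step 1 to $\tilde G_t$ to obtain $B_t$ and $\lambda_t$. Add two states:

- $y_{t+1}$ moves to an exit with law $B_t$ with probability $\lambda_t$, and otherwise to $x_t$.
- $x_{t+1}$ has count $n$ and moves surely to $y_{t+1}$.

The chain up to $x_m$ has depth $2m+1\le H$ and $3m+1\le S$ states. Its estimates are deterministic, and
$$G_{t+1}=\Gamma^2\big((1-\lambda_t)G_t+\lambda_tB_t\big),\qquad \tilde G_{t+1}=O_n\Gamma^2\big((1-\lambda_t)\tilde G_t+\lambda_tB_t\big).$$
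By (6) and (4),
$$k(\tilde G_t)\le\gamma^{2t}/2. \tag{7}$$
For $t\le m$, the law $G_t$ puts mass at most $\alpha/2+tb\tau\le\alpha$ on $[0,1)$. So (4) is an equality for $G_t$. Using $d(B_t)=k(\tilde G_t)$, we obtain, for $t<m$,
$$k(G_{t+1})=\gamma^2\Big[k(G_t)+\frac{\lambda_t}{\alpha}\big(k(\tilde G_t)-\alpha k(G_t)\big)\Big].$$

Let $\beta=(1-\alpha)/2$. Whenever $k(\tilde G_t)\ge(1-\beta)k(G_t)$, this gives
$$k(G_{t+1})\ge\gamma^2k(G_t)\,(1+\beta a\tau/\alpha).$$
Note that $k(G_0)=1/2$, and that $\gamma^{2m}\ge1/16$ because $\gamma\ge1/2$.

If the condition first fails at some $t<m$, the error at $x_t$ is at least $\beta k(G_t)\ge\beta/32$. Otherwise, (7) shows that the error at $x_m$ is at least
$$\frac{\gamma^{2m}}2\Big[\Big(1+\frac{\beta a\tau}{\alpha}\Big)^m-1\Big]\ge\frac{m\beta a\tau}{32\alpha}.$$
The theorem follows from $m\ge\frac12\min\{H_\gamma/3,\ \alpha/(2b\tau)\}$ and $\beta\tau/\alpha=\frac12\sqrt{(1-\alpha)/(\alpha n)}$. ∎

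**Proof of Theorem 2.** All measures in this proof are supported on $\mathcal C$, so all norms are equivalent. Choose a law $q'$ with full support and $q'(\{1\})\ge1-\alpha/4$. Put
$$p=\alpha/4,\qquad q=p\delta_0+(1-p)q'.$$
The CDF of $q$ is at most $\alpha/2$ on $[0,1)$. By (4), all $F,F'$ in a neighborhood of $q$ satisfy
$$\operatorname{CVaR}_\alpha(F')-\operatorname{CVaR}_\alpha(F)=\operatorname{mean}(F'-F)/\alpha. \tag{8}$$

Let $U$ be uniform on a centered ball in the space of measures on $\mathcal C$ with total mass zero. Take the ball small enough that $q+2U$ is always a probability law. Set $\lambda=n^{-1/4}$ and
$$E^{(n)}=O_n(q+\lambda U)-(q+\lambda U).$$
By (2), the variables $\sqrt n\operatorname{mean}(E^{(n)})$ are tight. Pass to a subsequence that attains the liminf in the theorem and along which they converge in law to some $X$. Let $W_t$ be the random walk with increments distributed as $X$.

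The MDPs below are random. The optimism and slack bounds hold for each realization, and hence on average.

*Step 1: the corrections form a random walk.* Let $m=\lfloor(H-1)/2\rfloor\ge H/4$. Draw independent copies $U_1,\dots,U_m$ of $U$, and put $U_0=0$. Let $x_0$ be an exit with law $q$. For $1\le t\le m$, add two states:

- $y_t$ moves to $x_{t-1}$ with probability $1-\lambda$, and otherwise to an exit with law $q+U_t-(1-\lambda)U_{t-1}$.
- $x_t$ has count $n$ and moves surely to $y_t$.

By induction, the true law at $x_t$ is $q+\lambda U_t$. Let $e_t$ be its estimate minus this law, so $e_0=0$. The operator at $x_t$ receives
$$J_t=q+\lambda U_t+(1-\lambda)e_{t-1}.$$
Writing $E_t=O_n^{(x_t)}J_t-J_t$, we have $e_t=(1-\lambda)e_{t-1}+E_t$. By (2), $\|e_t\|=O_P(n^{-1/2})$, so $e_t/\lambda\to0$ in probability.

Condition on $U_1,\dots,U_{t-1}$ and the operator copies at $x_1,\dots,x_{t-1}$. Then $(J_t-q)/\lambda$ is uniform on the ball translated by $(1-\lambda)e_{t-1}/\lambda$. Its total variation distance from $U$ therefore tends to zero in probability. The same holds for the distance between the conditional law of $E_t$ and the law of $E^{(n)}$. Summing over the fixed number of steps, $(E_1,\dots,E_m)$ is within total variation $o(1)$ of $m$ independent copies of $E^{(n)}$.

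Since $\lambda\to0$, equation (8) gives
$$\big(\alpha\sqrt n\,\operatorname{err}_{x_t}\big)_{t\le m}\Rightarrow(W_t)_{t\le m}.$$
The portmanteau theorem for closed sets and Fatou's lemma imply
$$\Pr(W_t\ge0)\ge\rho\quad(t\le m),\qquad \liminf_n\alpha\sqrt n\operatorname{Slack}_n(O)\ge\mathbb EW_m^+. \tag{9}$$

Simultaneous optimism also gives $\Pr(W_1,\dots,W_m\ge0)\ge\rho$. The same conclusion holds for a deterministic operator. In that case the chain's estimates are determined by the $U_t$, so every error must be nonnegative.

*Step 2: the increments cannot be small.* Consider a state with count $n$. It moves to an exit with law $\delta_0$ with probability $p$, and otherwise to an exit with law $q'+\lambda U/(1-p)$. The latter is a probability law for large $n$. The true law is $q+\lambda U$. If $\hat p$ is the observed frequency of the first exit, the operator receives
$$J=q+(\hat p-p)(\delta_0-q')+\frac{1-\hat p}{1-p}\,\lambda U.$$
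Given $\hat p$, the variable $(J-q)/\lambda$ is $U$ dilated by $1+o_P(1)$ and translated by $o_P(1)$. As in Step 1, the correction is asymptotically distributed as $E^{(n)}$ and independent of $\hat p$.

By the central limit theorem and (8), $\alpha\sqrt n\operatorname{err}\Rightarrow X+\sigma N$. Here $N$ is an independent standard normal, and
$$\sigma=\operatorname{mean}(q')\sqrt{p(1-p)}\ge\tfrac{3\sqrt3}{16}\sqrt\alpha.$$
Optimism gives
$$\rho\le\mathbb E\,\Phi(X/\sigma)\le\frac12+\frac{\mathbb EX^+}{\sigma\sqrt{2\pi}},$$
so $\mathbb EX^+\ge\frac25(2\rho-1)\sqrt\alpha$.

Now apply Lemma 1 to (9). The two claims follow from $\rho m^\rho\ge H^\rho/16$ and $\rho^2m\ge H/16$. ∎

**Proof of Theorem 3.** Give all leaves the same mean $p$. The means $Y_1,Y_2,\dots$ of their estimates are then i.i.d. Write $\bar Y_t$ for the average of the first $t$.

Each estimated CDF is bounded. So as $\theta\downarrow0$, the true and estimated root CDFs are at most $\alpha$ on $[0,1)$ with probability tending to one. On that event, (4) shows that optimism is equivalent to $\bar Y_t\ge p$. The law of $\bar Y_t$ does not depend on $\theta$, so
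$$\Pr\nolimits_p(\bar Y_t\ge p)\ge\rho\qquad(t\le m). \tag{10}$$

Let $\Delta=1/(6\sqrt n)$. By Pinsker's inequality, $n$ Bernoulli samples with means $1/2$ and $1/2+\Delta$ are at total variation distance at most $\sqrt{2n}\,\Delta<1/4$. Applying (10) with $t=1$ and $p=1/2+\Delta$ gives
$$\Pr\nolimits_{1/2}(Y_1\ge\tfrac12+\Delta)\ge\tfrac14,\qquad\text{so}\qquad \mathbb E_{1/2}(Y_1-\tfrac12)^+\ge\frac1{24\sqrt n}.$$

For $\theta=\alpha$ and $p=1/2$, equation (4) gives $\operatorname{err}_{\rm root}\ge\gamma(\bar Y_m-\frac12)$. Lemma 1 and (10) bound its expected positive part below by $\gamma\rho\,m^{\rho-1}/(24\sqrt n)$. ∎

**Proof of Theorem 4.** Let $f_i=\tilde F_i-F_i$ and $\Delta_i=(\hat{\mathcal T}F)_i-F_i$. Both vanish outside $[0,1)$. On $[0,1)$,
$$f_i(x)=\hat{\mathbb E}\,f_j\Big(\frac{x-R}{\gamma}\Big)+\Delta_i(x)-\frac{c\,\xi_i}{\sqrt{n_i}},$$
where $R$ and the next pair $j$ follow the empirical MDP, and $f_j=0$ after termination.

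Fix a starting pair $o$. Run the empirical MDP from $o$, with $b_0=x$ and $b_{t+1}=(b_t-R_t)/\gamma$. Let $\omega_i^x$ be the sub-probability law of $b_t$ on the event that $i$ is reached at some time $t$ with $b_0,\dots,b_t\in[0,1)$. Let $g_i(x)\le1$ be its mass. Unrolling the recursion gives
$$f_o(x)=\sum_i\int\Delta_i\,d\omega_i^x-c\sum_i\frac{g_i(x)\,\xi_i}{\sqrt{n_i}}. \tag{11}$$
The measure $\omega_i^x$ depends only on samples from pairs that precede $i$.

*Optimism.* Let $\nu$ attain the maximum in (1) for $F_o$. Define
$$Y_i=\int_0^\nu\!\!\int\Delta_i\,d\omega_i^x\,dx,\qquad a_i=\frac1{\sqrt{n_i}}\int_0^\nu g_i(x)\,dx.$$
Using the same $\nu$ for $\tilde F_o$ gives
$$\alpha\operatorname{err}_o\ge c\sum_ia_i\xi_i-\sum_iY_i.$$

Condition on the samples at pairs before $i$. Then $Y_i$ is the empirical mean minus the true mean of a function of the reward and successor with range in $[0,a_i\sqrt{n_i}]$. The product of the two empirical marginals is an average over matchings of their samples. Each matching consists of $n_i$ i.i.d. pairs. Hoeffding's lemma and Jensen's inequality therefore give
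$$\mathbb E[e^{uY_i}\mid\text{earlier samples}]\le e^{u^2a_i^2/8}.$$

By Lemma 3, with probability at least $1-\eta$,
$$\sum_iY_i\le2\sqrt L\,\|a\|_2\le2\sqrt L\,\|a\|_\mu.$$
Condition on such data. If $a=0$, the estimate is optimistic. Otherwise, by (3) and Lemma 4, it is optimistic with probability at least $\Pr(\xi\ge\eta/2)\ge1/\mu-\eta$. The overall probability is at least $1/\mu-2\eta=\rho$.

*Error.* Setting all $\xi_i=0$ shows that the first sum in (11) is $\hat F_o-F_o$, which (5) controls.

For a fixed trajectory, the set of $x$ with $b_t\in[0,1)$ has length $\gamma^t$. Hence $\int_0^1\sum_ig_i\le H_\gamma$. Since $g_i\le1$, Jensen's inequality gives $\int_0^1\|g(x)\|_\mu\,dx\le H_\gamma^{1/\mu}$. By (3) and Lemma 4,
$$\alpha\,\mathbb E|\operatorname{err}_o|\le\mathbb E\|f_o\|_1\le\frac{1/2+2cH_\gamma^{1/\mu}}{\sqrt n}.$$
The stated bound follows from $H_\gamma^{2\eta}\le S^{2\eta}\le e^{1/3}$ and $c\ge1$.

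On an $(m,\alpha)$-fan with leaf means $p_i$ and sample means $\hat p_i$, the root's CDF error equals
$$\frac\alpha m\sum_i\Big(p_i-\hat p_i-\frac{c\,\xi_i}{\sqrt n}\Big)$$
on $[1-\gamma,1)$, and vanishes elsewhere. Thus
$$\mathbb E|\operatorname{err}_{\rm root}|\le\frac1{2\sqrt{mn}}+\frac{2c\,m^{1/\mu-1}}{\sqrt n}\le\frac{4c\,m^{\rho-1}}{\sqrt n}.\qquad∎$$

### Technical Lemmas

**Lemma 1.** *Let $W_t=X_1+\dots+X_t$ have i.i.d. real increments, with $\Pr(W_t\ge0)\ge\rho$ for all $t\le m$. Then*
$$\mathbb EW_m^+\ge\rho\,m^\rho\,\mathbb EX_1^+.$$
*If $\Pr(W_1,\dots,W_m\ge0)\ge\rho$, then $\mathbb EW_m^+\ge\rho^2m\,\mathbb EX_1^+$.*

*Proof.* Let $u_t=\Pr(W_1,\dots,W_t\ge0)$, with $u_0=1$, and let $A_t=u_0+\dots+u_t$. The Sparre Andersen–Spitzer identity (Feller 1971, Section XII.7) states that, for $|z|<1$,
$$\sum_{t\ge0}u_tz^t=\exp\Big(\sum_{t\ge1}\frac{z^t}{t}\Pr(W_t\ge0)\Big).$$
Differentiating and comparing coefficients gives, for $1\le t\le m$,
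$$t\,u_t=\sum_{j=1}^t\Pr(W_j\ge0)\,u_{t-j}\ge\rho A_{t-1}.$$
Consequently,
$$A_{m-1}\ge\prod_{t=1}^{m-1}(1+\rho/t)\ge\prod_{t=1}^{m-1}(1+1/t)^\rho=m^\rho.$$
Under the stronger hypothesis, $A_{m-1}\ge\rho m$ directly.

Let $M_t=\max_{0\le j\le t}W_j$. Reversing the increments shows that $\Pr(W_t=M_t)=u_t$. On that event, $M_{t+1}-M_t=X_{t+1}^+$. Hence $\mathbb EM_m\ge A_{m-1}\mathbb EX_1^+$.

Finally, let $x\ge0$. After the walk first exceeds $x$, the remaining increments have a nonnegative sum with probability at least $\rho$. So $\Pr(W_m>x)\ge\rho\Pr(M_m>x)$. Integrating over $x$ gives $\mathbb EW_m^+\ge\rho\,\mathbb EM_m$. ∎

**Lemma 2.** *For a local operator, $\rho$-optimism and simultaneous $\rho$-optimism persist when some pairs are known. If all other counts are at least $n$, the expected overshoot is still at most $\operatorname{Slack}_n(O)$.*

*Proof.* Give the known pairs count $N$ and let $N\to\infty$. Keep the samples and operator copies at the other pairs fixed. We show by backward induction that each estimate converges in probability, in $\|\cdot\|_2$, to its value with known pairs.

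Backups are non-expansive in the successors' estimates. At a pair with count $N$, the empirical backup of the limiting estimates converges to the true backup, by the law of large numbers and bounded convergence. So every operator's input converges. Its output converges by continuity if the count is fixed, and by consistency if the count is $N$.

The CVaR errors therefore converge jointly in probability. Optimism is a closed condition, so it passes to the limit by the portmanteau theorem. Fatou's lemma gives the slack bound. ∎

**Lemma 3.** *Let $(Y_i)_{i\le S}$ be adapted and let $(a_i)_{i\le S}$ be nonnegative and predictable. Suppose $\mathbb E[e^{uY_i}\mid\mathcal F_{i-1}]\le e^{u^2a_i^2/8}$ for all real $u$. Then, for $L>0$,*
$$\Pr\Big(\sum_iY_i\le2\sqrt L\,\|a\|_2\Big)\ge1-2S^4e^{-L}.$$

*Proof.* Each inequality $Y_i\le a_i\sqrt{L/2}$ fails with probability at most $e^{-L}$.

Let $V_j=\sum_{i\ge j}a_i^2$. Fix $j\le S$ and an integer $1\le l\le S^3$. On $\{a_j>0\}$, the number $u=\sqrt{8L/l}/a_j$ is $\mathcal F_{j-1}$-measurable. The exponential supermartingale started at $j$ shows that
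$$\sum_{i\ge j}Y_i\le L/u+uV_j/8$$
except with probability $e^{-L}$. By a union bound, assume that all these inequalities hold.

The case $a=0$ is immediate. Otherwise, let $j$ be the first index with $a_j\ge\|a\|_\infty/S$. The terms before $j$ sum to at most $\|a\|_\infty\sqrt{L/2}$. Take $l=\lceil V_j/a_j^2\rceil\le S^3$. The remaining terms then sum to at most $a_j\sqrt{lL/2}\le\sqrt{LV_j}$. Adding the two bounds proves the lemma. ∎

**Lemma 4.** *The stable variable in (3) satisfies $\mathbb E|\xi|\le2$ and $\Pr(\xi\ge x)\ge1/\mu-2x$ for $x>0$.*

*Proof.* Since $\xi$ is centered and $y^+\le e^{y-1}$, we have $\mathbb E|\xi|=2\,\mathbb E\xi^+\le2$.

Realize $\xi$ as the value at time $1$ of the stable Lévy process with no positive jumps and Laplace exponent $u^\mu$. Its first passage time $T_x$ above $x$ satisfies $\mathbb Ee^{-T_x}=e^{-x}$ (Bertoin 1996, Theorem VII.1). Markov's inequality gives
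$$\Pr(T_x\ge1)\le\frac{1-e^{-x}}{1-e^{-1}}\le2x.$$
On $\{T_x<1\}$, the increment from $T_x$ to $1$ is positive with probability $1/\mu$, by the strong Markov property, scaling and (3). Hence $\Pr(\xi\ge x)\ge(1-2x)/\mu\ge1/\mu-2x$. ∎
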